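\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\LARGE\bfseries Stable Semi-Matchings in Distributed Time\\[4pt]
Nearly Linear in the Maximum Degree}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An assignment of unit tasks to servers is stable if no single task can
lower the total completion time by moving. We determine, up to a
polylogarithmic factor, how many communication rounds are needed to find
one, for deterministic algorithms that know the maximum degree $\Delta$
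and whose running time is independent of the network size. Our algorithm
takes $O(\Delta\log^9\Delta)$ rounds, and the same bound holds for stable
orientations of graphs. Brandt, Keller, Rybicki, Suomela and Uitto proved
bounds of $O(\Delta^4)$ and $\Omega(\Delta)$ for orientations and
conjectured that $\Omega(\Delta^2)$ rounds are necessary. In this model
the conjecture is therefore false. For $\Delta\geq3$, we also show that
excluding all improving moves of at most $r$ tasks takes
$\Delta^{\Theta(r)}$ rounds. If reassignment chains of at most $r$ tasks
may have a load drop of two instead of one, then
$O(r\Delta\log^9(r\Delta))$ rounds suffice. The proof rests on a local
scheduler that, in polylogarithmic time per step, bounds the waiting time
of every individual task nearly linearly in $\Delta$.
\end{abstract}

\section{Introduction}

Consider unit-length tasks, each connected to the servers on which it may
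run. A server works through its tasks in sequence, so every task prefers a
server with little other work. There is no coordinator: tasks and servers
exchange messages over their connections, in rounds. They should reach an
assignment in which no task gains by switching servers.

Letting dissatisfied tasks move will eventually achieve this, but one move
can provoke another. Suppose that three servers hold three, two and zero
tasks. One task on the first server may use the second, and one task on
the second may use the third. Only the latter gains by moving. After it
has moved, the loads are three, one and one, and now the former wants to
move as well. Simultaneous moves cause a second difficulty, because many
tasks may choose the same lightly loaded server.

In graph terms, tasks are \emph{clients} in a bipartite eligibility graph,
and an assignment is a \emph{semi-matching}~\cite{harvey}. It is
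\emph{$r$-non-swappable} if no reassignment of at most $r$ clients lowers
the total completion time, and \emph{stable} if this holds for $r=1$.
When each client has two eligible servers, the clients are the edges of a
graph, and a stable assignment is a \emph{stable orientation}.
Ga\l\k{a}zka and Wdowicka~\cite{gw} determined the exact worst-case
quality of $r$-non-swappable assignments on matchable instances. They left
open the distributed complexity of finding such assignments.

For $r=1$, the number of rounds can be bounded in terms of the maximum
degree $\Delta$ alone. Czygrinow et al.~\cite{czygrinow} obtained
$O(\Delta^5)$. Brandt et al.~\cite{brandt} improved this to $O(\Delta^4)$
for orientations and proved a lower bound of $\Omega(\Delta)$. In their
Section~1.4 they conjectured a lower bound of $\Omega(\Delta^2)$, which
would make stable orientation polynomially harder than bipartite maximal
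matching. We show that the two problems have the same complexity up to a
polylogarithmic factor.

\subsection{Our results and proof method}

All results concern deterministic algorithms whose nodes know the degree
bounds and whose running time does not depend on the network size. Our
main theorem finds a stable assignment in $O(\Delta\log^9(\Delta d))$
rounds when servers have degree at most $\Delta$ and clients have degree
at most $d$. For maximum degree $\Delta\geq3$, the complexity at radius
$r$ is $\Delta^{\Theta(r)}$. Relaxing the radius condition by one unit of
load makes the dependence on both $r$ and $\Delta$ nearly linear. We also
solve the token dropping game of~\cite{brandt} with $L$ levels in
$O(L\Delta\log^7(L\Delta))$ rounds. That paper gives $O(L\Delta^2)$ and
asks for $o(\Delta^2)$ already when $L=4$.

The algorithm maintains a height for each server. A server whose load
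exceeds its height by too much raises the height slowly and tries to send
clients downhill. The accuracy of the result depends on how long a client
may be kept waiting. If the sending and the receiving server each choose
one of $\Delta$ candidates without coordination, a client can wait about
$\Delta^2$ steps. Coordinating them by a maximal matching reduces the
wait, but then a single step takes about $\Delta$ rounds.

Our scheduler avoids both costs. It repeatedly halves the set of requested
moves. Each server records a debt to every request and pairs requests of
similar debt. The pairs form paths and cycles, on which we compute an
almost maximum matching. Dual prices for this matching split the loss of
each rejected request between its two servers. A separate potential at
each server then bounds every debt, so \emph{every} request survives
almost half of the time, up to a polylogarithmic additive loss. We use the
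scheduler at $O(\log\Delta)$ scales to bring all loads within one of the
heights, and finish with $r$ blocking flows.

\subsection{Related work}

The closest algorithm is the generalized token dropping procedure of
Balliu, Brandt, Kuhn and Olivetti~\cite[Section~4]{bbko}, developed for
approximately stable orientations and edge coloring. A phase of our height
process follows its pattern, with heights in the role of its passive
tokens. If a node may transfer $\rho$ tokens per step, their Lemma~4.2
gives a waiting bound of order $(\Delta/\rho)^2$. Ours is $\Delta/\rho$
times a polylogarithmic factor, and it allows clients of arbitrary degree.
Heights with slack and the halving of excesses go back to auction and
excess-scaling algorithms~\cite{bertsekas,ao}.

For general assignments, Brandt et al.~\cite{brandt} give $O(d\Delta^4)$
rounds. The general method for local potential problems
in~\cite{potential} has running times that also depend polylogarithmically
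on the network size.

Halving along paths and cycles is due to the distributed matching
literature; see Ha\'n\'ckowiak, Karo\'nski and Panconesi~\cite{hkp} and
Fischer~\cite{fischer}. It is used there to preserve an aggregate value.
Our addition is a guarantee for each edge over an adaptive sequence of
graphs. Long-run fairness of this kind is studied centrally in the carpool
problem~\cite{ajtai}, and Lemma~\ref{lem:cups} is a variant of the greedy
cup game~\cite{ds}. The last part of the algorithm uses Dinic's
phases~\cite{dinic}, with a parallel search in the style of Goldberg and
Tarjan~\cite{gt}. Our lower bound combines a standard vertex-splitting
gadget with the maximal matching bound of~\cite{mm}.

\section{Model and exact statements}

Let $G=(U,V,E)$ be a finite bipartite graph with client set $U$ and server
set $V$. Every client has a neighbor. Server degrees are at most
$\Delta\geq2$, and client degrees are at most $d\geq2$. We do not assume
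matchability. An assignment $M$ gives each client $c$ an adjacent server
$M(c)$. The load of server $v$ is $a_v=|M^{-1}(v)|$, and the cost is
$\sum_v a_v(a_v+1)/2$.

An \emph{alternating path with $t$ moves} is a sequence of distinct
servers $v_0,\ldots,v_t$ together with, for each $j<t$, a client assigned
to $v_j$ and adjacent to $v_{j+1}$. Its \emph{load drop} is
$a_{v_0}-a_{v_t}$. Moving these clients lowers the cost exactly when the
drop is at least two, and we then call the path \emph{improving}. An
assignment is $r$-non-swappable if and only if it has no improving path
with at most $r$ moves~\cite[Lemma~1]{gw}. We work with this form of the
condition.

Communication is synchronous and takes place along the edges of $G$, with
no limit on message size. Each node knows its side and the parameters
$\Delta,d,r$, and has a numbering of its incident edges. Our assignment
algorithms break all ties by these numberings. The lower bounds also hold
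when nodes have unique identifiers, that is, in the LOCAL model. Let
$T_r(\Delta)$ be the least number of rounds in which a deterministic LOCAL
algorithm finds an $r$-non-swappable assignment on all instances of
maximum degree at most $\Delta$, whatever their size. All implied
constants below are absolute.

\begin{theorem}[Finding local optima]\label{thm:main}
For every $r\geq1$, an $r$-non-swappable assignment can be computed
deterministically in
\[
 \boxed{O\bigl(\Delta^r+r^3\Delta\log^9(r\Delta d)\bigr)}
\]
rounds. In particular, a stable assignment can be computed in
$O(\Delta\log^9(\Delta d))$ rounds.
\end{theorem}

To orient a graph, let every edge be a client of degree two, simulated by
its endpoint with the smaller identifier. Theorem~15 of~\cite{brandt}
states that stable orientation needs $\Omega(\Delta)$ rounds. Hence:

\begin{corollary}[Stable orientations]\label{cor:orientation}
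For deterministic LOCAL algorithms that know $\Delta$ and have running
time independent of the network size, the complexity of stable orientation
lies between $\Omega(\Delta)$ and $O(\Delta\log^9\Delta)$. The same bounds
hold for $T_1(\Delta)$.
\end{corollary}

The next two theorems show that the exponential dependence on $r$ is
necessary, and that it is caused by the last unit of load.

\begin{theorem}[Exact radius]\label{thm:lower}
For $r\geq2$ and $\Delta\geq3$,
\[
 T_r(\Delta)=\Omega\bigl((\Delta-1)^{\lceil(r-1)/8\rceil}\bigr).
\]
Together with Theorem~\ref{thm:main}, this gives
$T_r(\Delta)=\Delta^{\Theta(r)}$.
\end{theorem}

\begin{theorem}[Relaxed radius]\label{thm:relaxed}
For every $r\geq1$, a deterministic algorithm with
$O(r\Delta\log^9(r\Delta d))$ rounds computes a stable assignment in which
every alternating path with at most $r$ moves has load drop at most two.
\end{theorem}

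Sections~\ref{sec:thin} and~\ref{sec:scheduler} build the scheduler.
Section~\ref{sec:heights} proves the upper bounds, and
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Fair thinning of requests}\label{sec:thin}

We begin with paths and cycles. A multigraph is \emph{two-colored} if it
is bipartite and each vertex knows whether it is on the left or the right.

\begin{lemma}[A matching with transfers]\label{lem:paths}
Let $H$ be a two-colored multigraph of maximum degree two, and let
$q\geq1$ be an integer. In $O(q)$ rounds one can compute a matching $S$
and numbers $\phi_{e,z}\in[-1,1]$, one for each edge $e$ and end $z$ of
$e$, such that
\begin{align}
 \sum_{e\ni z}\phi_{e,z}&=0
   &&\text{for every vertex }z,\label{eq:zero}\\
 2\cdot\mathbf 1[e\in S]+\phi_{e,y}+\phi_{e,z}&\geq1-\frac1q
   &&\text{for every edge }e=yz.\label{eq:cover}
\end{align}
\end{lemma}
\begin{proof}
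Since degrees are at most two, a path is augmenting exactly when its two
ends are free and all its inner vertices are matched. Distinct augmenting
paths can share only their ends.

Start with $S=\emptyset$. In stage $i=0,1,\ldots,\lceil\log_2(2q)\rceil$,
augment along a maximal vertex-disjoint family of augmenting paths with at
most $2^i$ edges. To find one, each free left vertex proposes along its at
most two such paths in turn until it is accepted, and each free right
vertex accepts one of the earliest proposals it receives. This takes
$O(2^i)$ rounds.

After stage $i$, every augmenting path has more than $2^i$ edges. To see
this, cut such a path at the vertices that were free before the stage. The
pieces were augmenting paths before the stage. If there is one piece, the
claim follows from maximality. Otherwise there are at least two, each with
more than $2^{i-1}$ edges by induction; for $i=0$ this last bound is
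trivial. Thus after $O(q)$ rounds no augmenting path has at most $2q$
edges.

For a left vertex $y$, let $\delta(y)$ be the least number of matching
edges on an alternating path from a free left vertex to $y$, truncated at
$q$. Put $\pi_y=\delta(y)/q$. For a right vertex $z$, put
$\pi_z=1-\pi_{y'}$ if $z$ is matched to $y'$, and $\pi_z=0$ if $z$ is free.
These prices lie in $[0,1]$, vanish at free vertices, sum to one on
matching edges, and take $O(q)$ rounds to compute.

Consider an edge $yz\notin S$. If $z$ is matched to $y'$, then
$\delta(y')\leq\delta(y)+1$. If $z$ is free, then $\delta(y)=q$, because
there is no short augmenting path. In both cases
$\pi_y+\pi_z\geq1-1/q$.

At a matched vertex $z$ of degree two, set $\phi_{e,z}=-\pi_z$ on the
matching edge and $\phi_{e,z}=\pi_z$ on the other edge. Set all remaining
values to zero. Then~\eqref{eq:zero} holds. For $e\in S$, the left side
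of~\eqref{eq:cover} is at least $2-1$. For $e\notin S$, each end is either
free or matched of degree two, so the left side equals $\pi_y+\pi_z$.
\end{proof}

Now consider two disjoint sets of nodes, \emph{senders} and
\emph{receivers}. A \emph{request} has a fixed sender and a fixed receiver,
which can communicate in $O(1)$ rounds. Time is divided into \emph{steps}.
In each step some set of requests is \emph{presented}. This set may depend
arbitrarily on everything that has happened before.

\begin{lemma}[Fair thinning]\label{lem:thin}
Let $\lambda\geq1$ be an integer, and let $D\leq2^\lambda$ be a power of
two. Suppose that each node meets at most $2^\lambda$ distinct requests
during the whole process. With $O(\lambda^2)$ rounds per step, one can
choose \emph{survivors} among the presented requests so that:
\begin{enumerate}[label=(\alph*)]
\item a node with $k$ presented requests in a step has at most
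$k/D+20\lambda$ survivors in that step;
\item a request that has so far been presented in $m$ steps has survived
in at least $m/(2D)-20\lambda^2$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=10\lambda$. We first describe one halving filter.

Every node $v$ keeps a \emph{debt} $b_{e,v}$ for each of its requests $e$,
initially zero. In a step, $v$ sorts its presented requests by
nonincreasing debt. The first $q$ requests, or all of them if there are
fewer, form singleton groups. The others are paired consecutively, with
one more singleton if necessary. Take the groups as vertices and the
presented requests as edges. This is a two-colored multigraph of maximum
degree two. Apply Lemma~\ref{lem:paths} and let the requests in $S$ pass
the filter. For each presented request and each of its ends, update
\begin{equation}\label{eq:debt}
 b_{e,v}\leftarrow b_{e,v}+\phi_{e,v}-\frac2q,
\end{equation}
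where $\phi_{e,v}$ is the value at the group of $v$ containing $e$.
At most one request passes from each group. Hence, of $k$ requests at a
node, at most $k/2+q$ pass.

We claim that the potential $\sum_e\exp(b_{e,v}/q)$ of a node $v$ never
increases. The sum runs over all requests that $v$ ever meets. Let
$w_1\geq\cdots\geq w_k$ be the terms of the presented requests before the
update. Write $W$ for their sum and $\phi_1,\ldots,\phi_k$ for their
transfers at $v$. By~\eqref{eq:zero}, a singleton has transfer zero, and
the two members of a pair have opposite transfers. If there is at least
one pair, then
\[
 \sum_i w_i\phi_i
 \leq(w_{q+1}-w_{q+2})+(w_{q+3}-w_{q+4})+\cdots
 \leq w_{q+1}\leq\frac Wq.
\]
If there is no pair, the left side is zero. Using
$\exp(z)\leq1+z+z^2$ for $|z|\leq1$, we find that the updated terms sum to
at most
\[
 \exp(-2/q^2)\sum_i w_i\left(1+\frac{\phi_i}q+\frac1{q^2}\right)
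 \leq\exp(-2/q^2)\left(1+\frac2{q^2}\right)W\leq W.
\]
This proves the claim. The initial potential is at most $2^\lambda$, so
every debt is always at most $q\lambda$.

Suppose that a request $e$ with ends $u,v$ has been presented $m$ times
and has passed $m'$ times. Summing~\eqref{eq:cover} over these steps and
using~\eqref{eq:debt} gives
$2m'+b_{e,u}+b_{e,v}+4m/q\geq(1-1/q)m$. Therefore
\begin{equation}\label{eq:half}
 m'\geq\frac12\left(1-\frac5q\right)m-q\lambda.
\end{equation}

Now place $j=\log_2D\leq\lambda$ filters in series, each with its own
debts. The survivors are the requests that pass all of them. A step takes
$O(jq)=O(\lambda^2)$ rounds. Summing geometric series, a node has at most
$k/D+2q$ survivors, and a request survives at least
$(1-5/q)^jm/D-2q\lambda$ times. Finally,
$(1-5/q)^j\geq1-5j/q\geq1/2$.
\end{proof}

Part~(a) leaves an additive term. We shall remove it by a selection that
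one node performs without communication.

\begin{lemma}[Selection at one node]\label{lem:cups}
Let $\rho\geq1$ be an integer. In each of $N$ steps, a node is offered some
candidates with weights in $(0,Q]$ and total weight at most $Q\rho$. It
can select at most $\rho$ of the offered candidates in each step so that
the following holds. Over any interval of steps in which a candidate is
not selected, its weights sum to at most $Q\log_2(1+\rho N)$.
\end{lemma}
\begin{proof}
Keep a counter $z_i$ for each candidate, initially zero. Select the $\rho$
offered candidates with the largest counters, or all of them if there are
at most $\rho$. Reset their counters to zero. Add the weight of every
other offered candidate to its counter.

Let $\Psi=\sum_i(2^{z_i/Q}-1)$. If all offered candidates are selected,
$\Psi$ does not increase. Otherwise let $z$ be the smallest selected
counter. The resets decrease $\Psi$ by at least $\rho(2^{z/Q}-1)$. Since
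$2^t-1\leq t$ for $t\in[0,1]$, the additions increase it by at most
$2^{z/Q}\rho$. Thus $\Psi\leq\rho N$ throughout, which bounds every
counter as claimed.
\end{proof}

\section{A scheduler with nearly linear waiting time}\label{sec:scheduler}

We return to clients and servers. Start with any assignment. At the
beginning of each of $N$ steps, some edges $cv\in E$ with $v\neq M(c)$ are
declared \emph{active}. The choice may depend arbitrarily on the past. A
scheduler then moves some clients along active edges. The moves of a
client divide the steps into its \emph{stays}. A step in which the client
moves is the last step of a stay.

\begin{theorem}[Scheduler]\label{thm:scheduler}
Let $1\leq\rho\leq\Delta$, where $\rho$ and $\Delta$ are powers of two,
and let $\lambda$ be an integer with $2^\lambda\geq2\Delta dN$. There is a
deterministic scheduler, using $O(\lambda^2)$ rounds per step, such that:
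\begin{enumerate}[label=(\alph*)]
\item in each step, every server loses at most $\rho$ clients and gains at
most $\rho$ clients;
\item during one stay of a client $c$, every edge $cv$ is active in at most
\[
 K=4000\lambda^5\Delta/\rho
\]
steps.
\end{enumerate}
\end{theorem}

A client may have up to $d$ active edges, and they may change from step to
step. The weights in the proof prevent this from costing a factor of $d$.

\begin{proof}
Put $D=\Delta/\rho$ and $\ell=4000\lambda^4D$, so that $K=\lambda\ell$.

\emph{Requests.}
Fix a stay of a client $c$ at a server $u$. For each edge $cv$, divide the
steps in which it is active into consecutive \emph{blocks} of $\ell$ such
steps, numbered $1,2,\ldots$. Each of the first $\lambda$ blocks is a
separate request, presented in exactly the steps of that block. We will
see that no further block occurs.

For each block number $\alpha$, the client ranks the requests with that
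number in this stay as $1,2,\ldots$, in the order in which they begin.
A request of rank $i$ has \emph{class} $k=\lfloor\log_2 i\rfloor$ and
\emph{weight} $2^{-k}\geq1/i$. Since $i\leq d<2^\lambda$, we have
$0\leq k<\lambda$. A stay has at most $\lambda2^k$ requests of class $k$.
Their total weight, over all classes, is at most $\lambda^2$.

Every server simulates one receiver and $\lambda$ senders, one for each
class. A request of class $k$ on the edge $cv$ joins the $k$th sender of
$u$ to the receiver of $v$. They communicate through $c$. In one step, at
most $\Delta$ requests are presented at a receiver, and at most
$\Delta\lambda2^k$ at a sender of class $k$. No node meets more than
$\Delta dN\leq2^\lambda$ requests in total.

\emph{One step.}
We perform three selections. Note that $\log_2(1+\rho N)\leq\lambda$.
\begin{enumerate}
\item Choose survivors by Lemma~\ref{lem:thin} with parameter $D$.
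\item A receiver has at most $\rho+20\lambda\leq21\lambda\rho$ survivors.
It \emph{accepts} at most $\rho$ of them, using Lemma~\ref{lem:cups} with
unit weights and $Q=21\lambda$.
\item Each server $u$ offers to Lemma~\ref{lem:cups} those of its clients
that have an accepted request. The weight of a client is the total weight
of its accepted requests, which is at most $\lambda^2$. The total at $u$ is
at most
\[
 \sum_{k=0}^{\lambda-1}2^{-k}\bigl(\rho\lambda2^k+20\lambda\bigr)
 \leq\rho\lambda^2+40\lambda\leq41\lambda^2\rho,
\]
so we may take $Q=41\lambda^2$. Every selected client moves along one of
its accepted requests.
\end{enumerate}
The last two selections give~(a).

\emph{Waiting time.}
A request whose block is complete has survived at least
\[
 \frac{\ell}{2D}-20\lambda^2\geq1980\lambda^4
 =22\lambda^2\cdot90\lambda^2
\]
times. Its receiver refuses it at most $21\lambda^2$ times in a row.
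It has therefore been accepted at least $90\lambda^2$ times.

Suppose that an edge at $c$ has been active $K$ times in a stay, and that
$c$ does not move even in the last of these steps. At the end of that
step, let $n_\alpha$ count the edges at $c$ whose block $\alpha$ has begun
in this stay, for $1\leq\alpha\leq\lambda$. Put $n_{\lambda+1}=1$. All these
numbers are positive. At least $n_{\alpha+1}$ blocks numbered $\alpha$ are
complete, and each has weight at least $1/n_\alpha$. By the inequality of
arithmetic and geometric means, the total weight of $c$ in the third
selection during this stay is at least
\[
 90\lambda^2\sum_{\alpha=1}^{\lambda}\frac{n_{\alpha+1}}{n_\alpha}
 \geq90\lambda^3\,n_1^{-1/\lambda}\geq45\lambda^3,
\]
because $n_1\leq d\leq2^\lambda$. But $c$ has not been selected, so
Lemma~\ref{lem:cups} bounds this total by $41\lambda^3$. This contradiction
proves~(b).
\end{proof}

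\subsection{Token dropping}

The token dropping game~\cite{brandt} is played on a layered acyclic
digraph. Each node is \emph{full}, holding one token, or \emph{empty}.
A token may move along an unused arc to an empty node, after which the arc
is used. The goal is to make legal moves until none remains.

\begin{corollary}\label{cor:token}
Suppose that the maximum degree is at most $\Delta$, that directed paths
have at most $L\geq1$ arcs, and that the nodes know these bounds. Then
token dropping can be solved deterministically in
$O(L\Delta\log^7(L\Delta))$ rounds.
\end{corollary}
\begin{proof}
Round $\Delta$ up to a power of two. Treat each arc $uv$ as a client
eligible for $u$ and $v$ and initially assigned to $u$. Its move to $v$ is
active when the arc is unused, $u$ is full and $v$ is empty. Run the
scheduler with $\rho=1$ for $N=LK+1$ steps. Its hypothesis holds for some
$\lambda=O(\log(L\Delta))$, and all moves are legal.

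Suppose that an arc is active in step $N$, and let $P_N$ consist of this
arc. We construct nested directed paths $P_N\subseteq\cdots\subseteq P_1$
such that, at the start of step $t$, the path $P_t$ is unused and leads
from a full node to an empty node. If the first node of $P_{t+1}$ received
its token in step $t$, prepend the arc that carried it. If the last node
sent a token in step $t$, append that arc. The result is $P_t$.

Each $P_t$ contains an arc that is active in step $t$. The path $P_1$ has
at most $L$ arcs, each active at most $K$ times. Hence $N\leq LK$, a
contradiction. The running time is $O(N\lambda^2)$.
\end{proof}

\section{From waiting times to local optima}\label{sec:heights}

Call real numbers $(y_v)_{v\in V}$ a \emph{$\theta$-certificate} for an
assignment $M$ if
\begin{equation}\label{eq:certificate}
 |a_v-y_v|\leq1\quad(v\in V),\qquad
 y_{M(c)}\leq y_w+\theta\quad(cw\in E).
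\end{equation}
Along an alternating path, $y$ falls by at most $\theta$ per move.
Therefore
\begin{equation}\label{eq:drop}
 \text{a path with $t$ moves has load drop at most }2+t\theta.
\end{equation}

\subsection{Computing a certificate}

\begin{lemma}\label{lem:heights}
For every integer $s\geq1$, an assignment with a $(1/s)$-certificate can be
computed in $O(s\Delta\log^9(s\Delta d))$ rounds.
\end{lemma}
\begin{proof}
Round $\Delta$ up to a power of two. Let $\lambda$ be the least positive
integer with $2^\lambda\geq32000s\Delta^2d\lambda^6$. Then
$\lambda=O(\log(s\Delta d))$. Put
\[
 \sigma=\frac1{2s\lambda},\qquad N=16000s\Delta\lambda^6,\qquad
 P=\log_2\Delta+1\leq\lambda.
\]
In particular, $2^\lambda\geq2\Delta dN$.

Start with an arbitrary assignment and with heights $h_v=0$. The
\emph{excess} of a server is $x_v=a_v-h_v$, and the \emph{gap} of an edge
$cw$ is $h_{M(c)}-h_w$. There are $P$ phases. Phase $p$ uses
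\[
 \rho=\frac{\Delta}{2^{p-1}},\qquad K=\frac{4000\lambda^5\Delta}{\rho},
 \qquad\eps=\frac\sigma K,
\]
so that $N\eps=2\rho$. We show that it transforms the first of the
following conditions into the second:
\begin{align}
 &0\leq x_v\leq4\rho\text{ for all }v,
   &&\text{all gaps are at most }p\sigma;\label{eq:before}\\
 &0\leq x_v\leq2\rho\text{ for all }v,
   &&\text{all gaps are at most }(p+1)\sigma.\label{eq:after}
\end{align}
Condition~\eqref{eq:before} holds initially, and~\eqref{eq:after} for one
phase is~\eqref{eq:before} for the next.

A phase runs a fresh copy of the scheduler for $N$ steps. At the start of
a step, call a server \emph{high} if $x_v>\rho$, and \emph{low} otherwise.
An edge $cv$ is active if $M(c)$ is high, $v$ is low, and its gap is at
least $p\sigma$. Every high server then raises its height by $\eps$.
Finally, the moves chosen by the scheduler are made.

The value of $\eps$ halves from one phase to the next, and both $1/\eps$
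and $\sigma/\eps$ are integers. Thus all heights, excesses, gaps and
thresholds are multiples of the current $\eps$.

\emph{Excesses.}
A high server has $x_v\geq\rho+\eps$. It gains no client and loses at most
$\rho$, so its excess remains nonnegative and falls by at least $\eps$.
A low server loses no client and gains at most $\rho$, so its excess
remains in $[0,2\rho]$. Hence an excess in $[0,2\rho]$ stays in that
interval. A larger excess enters it within $2\rho/\eps=N$ steps.

\emph{Gaps.}
We claim that all gaps of a client are at most $p\sigma$ when a stay
begins. For its first stay this is~\eqref{eq:before}. During a stay, the
gap of $cw$ increases only if $M(c)$ is high and $w$ is low, and then by
exactly $\eps$. If the new value exceeds $p\sigma$, the old value was at
least $p\sigma$, so the edge was active. By
Theorem~\ref{thm:scheduler}(b), the gap never exceeds
\[
 p\sigma+K\eps=(p+1)\sigma.
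\]
This includes the moment just before the move that ends the stay. That
move follows an edge of gap at least $p\sigma$, and therefore lowers
\emph{all} gaps of the client by at least $p\sigma$. They are then at most
$\sigma\leq p\sigma$. The claim follows by induction, and so
does~\eqref{eq:after}.

The last phase has $\rho=1$. It ends with $0\leq a_v-h_v\leq2$ and with
gaps at most $(P+1)\sigma\leq1/s$. Thus $y_v=h_v+1$ is the required
certificate. The number of rounds is $O(PN\lambda^2)=O(s\Delta\lambda^9)$.
\end{proof}

\subsection{Removing the last unit}

\begin{lemma}\label{lem:finish}
Let $r\geq1$ and $0\leq\theta\leq1/(9r^3)$. From an assignment with a
$\theta$-certificate $y$, one can compute in $O(\Delta^r)$ rounds an
$r$-non-swappable assignment for which $y$ is a $3r^2\theta$-certificate.
\end{lemma}
\begin{proof}
For an integer $k$, let \emph{zone $k$} consist of the servers with
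$k-1/2\leq y_v<k+1/2$. Such a server has load $k-1$, $k$ or $k+1$. Call it
\emph{light} in the first case and \emph{heavy} in the last. A light server
has $y_v\leq k$, and a heavy server has $y_v\geq k$.

Define a search digraph with an arc $c\to M(c)$ for every client, and an
arc $v\to c$ whenever $cv\in E$ and $M(c)$ is another server in the zone of
$v$. Outdegrees are one at clients and at most $\Delta$ at servers. A path
with $2t$ arcs from a light to a heavy server, read backwards, is an
improving path with $t$ moves inside one zone $k$. Making these moves
reverses its arcs and changes no other arc. It brings both end loads to
$k$, which preserves $|a_v-y_v|\leq1$.

\emph{Blocking flows.}
We run stages $i=1,\ldots,r$. Before stage $i$, every light-to-heavy path
has at least $2i$ arcs. Label each node by its distance from the set of
light servers. Call an arc \emph{layered} if it goes from label $j$ to
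label $j+1\leq2i$. The layered arcs are found in $O(i)$ rounds.

Each light server launches a probe, which remembers its current path from
its origin. In every round, each node handles all probes it holds, one
after another. A heavy server keeps the first probe that reaches it. Any
other probe advances along a layered arc not previously used by any probe,
if there is one. Otherwise it retreats along the last arc of its path, or
is discarded if it is at its origin. In these last two cases we call the
node \emph{exhausted}.

At most $2(\Delta+\cdots+\Delta^i)\leq4\Delta^i$ layered arcs are reachable
from one origin. A probe crosses each at most twice and never waits, so
the search ends in $O(\Delta^i)$ rounds. The paths of the kept probes are
arc-disjoint and have distinct ends. They share no client, because clients
have outdegree one. Make the moves on all these paths.

Every layered arc leaving an exhausted node has been used. If it does not
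lie on a kept path, a probe retreated along it, so its head is exhausted.
Every server that is still light is exhausted, and no server that is still
heavy is exhausted. Hence the remaining layered arcs contain no
light-to-heavy path. No arc raises the old label by more than one, and
reversed arcs lower it. Since heavy servers have old label at least $2i$,
every light-to-heavy path now has more than $2i$ arcs, and thus at least
$2i+2$. All stages together take $O(\Delta^r)$ rounds.

\emph{The certificate.}
Clients never change zones. Put $w_i=ir\theta$. We claim that after stage
$i$, if a client in zone $k$ has been moved, then both its original and
its current server satisfy $|y_v-k|\leq w_i$.

Consider a path $v_0,\ldots,v_i$ used in stage $i$, written from heavy to
light. We have $y_{v_0}\geq k\geq y_{v_i}$. If the client moving from $v_j$
to $v_{j+1}$ has not moved before, then $y_{v_{j+1}}\geq y_{v_j}-\theta$.
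If it has, the induction hypothesis and the original certificate give
\[
 y_{v_j}\leq k+w_{i-1},\qquad y_{v_{j+1}}\geq k-w_{i-1}-\theta.
\]
Working forwards from $v_0$ and backwards from $v_i$, we obtain
\[
 k-w_{i-1}-j\theta\leq y_{v_j}\leq k+w_{i-1}+(i-j)\theta
 \qquad(0\leq j\leq i).
\]
This proves the claim. Consequently $y_{M(c)}$ has increased by at most
$2r^2\theta$ for each client $c$, and $y$ is a $3r^2\theta$-certificate.

\emph{Local optimality.}
Suppose that an improving path $v_0,\ldots,v_t$ with $t\leq r$ remains.
Since $3r^2\theta\leq1/(3r)$, the value of $y$ falls by at most $1/3$ along
any part of it. By~\eqref{eq:drop}, its end loads are $k+1$ and $k-1$ for
some integer $k$. Then $y_{v_0}\geq k\geq y_{v_t}$, so
$|y_{v_j}-k|\leq1/3$ for all $j$. The path lies in zone $k$ and joins a
heavy server to a light one. This contradicts the outcome of stage $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
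Apply Lemma~\ref{lem:heights} with $s=9r^3$, and then
Lemma~\ref{lem:finish}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Apply Lemma~\ref{lem:heights} with $s=9r$, and then
Lemma~\ref{lem:finish} with radius one. The result is stable and has a
$1/(3r)$-certificate. By~\eqref{eq:drop}, a path with at most $r$ moves has
load drop at most $2+1/3$, and the drop is an integer.
\end{proof}

\section{Dependence on the radius}\label{sec:lower}

We use the following result of Balliu et al.~\cite{mm}. A deterministic
LOCAL algorithm that finds a maximal matching in all two-colored graphs of
maximum degree $F$, in time independent of their size, needs $\Omega(F)$
rounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k=\lfloor(r-2)/8\rfloor$ and $F=(\Delta-1)^{k+1}$. Note that
$k+1=\lceil(r-1)/8\rceil$. Let $H$ be a two-colored graph of maximum degree
at most $F$. We may assume that it has no isolated vertices.

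Replace each vertex $z$ by a complete $(\Delta-1)$-ary tree of depth $k$.
Call the vertices of this tree \emph{main}, and subdivide each of its
edges once. Main vertices are clients if $z$ is on the left, and servers
otherwise. Subdividing vertices have the opposite type. Replace each edge
of $H$ by a \emph{link} between leaves of the two corresponding trees,
with at most $\Delta-1$ links per leaf. The resulting instance $G$ has
maximum degree at most $\Delta$. Each vertex of $H$ simulates its tree, so
in $T_r(\Delta)+O(1)$ rounds we obtain an $r$-non-swappable assignment $M$
of $G$.

Let each nonempty server choose one of its clients. This gives a matching
$B$ of $G$, which has no augmenting path with at most $2r-1$ edges.
Indeed, such a path would start at an unchosen client $c$, whose server
has load at least two, and end at a server of load zero. Prepending $M(c)$
and removing a closed segment, if there is one, would give an improving
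path with at most $r$ moves.

Consider a tree with $m$ main vertices, of which $f$ are matched by links.
It has $m-1$ subdividing vertices, so it can contain at most
$m-\max\{1,f\}$ further matching edges. This number is attainable for any
choice of the $f$ vertices. Root the tree at one of them, or at any main
vertex if $f=0$, and match each remaining nonroot main vertex to its
parent.

Let $J$ be the set of links in $B$, viewed as a subgraph of $H$, and put
\[
 \psi(J)=|J|-\sum_{z\in V(H)}\max\{1,\deg_J(z)\}.
\]
We cannot increase $\psi$ by changing $J$ on a path of at most three edges
of $H$ while keeping the links vertex-disjoint in $G$. Otherwise, rematch
the at most four trees on that path optimally. The new matching is larger
than $B$, so its symmetric difference with $B$ contains an augmenting
path. Each tree has diameter at most $4k$. Hence that path has at most
$16k+3\leq2r-1$ edges, which is impossible.

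Deleting an edge of $J$ whose ends both have degree at least two would
increase $\psi$. Therefore $J$ is a disjoint union of stars. Keep one edge
from each star; this takes $O(1)$ rounds. We claim that the resulting
matching of $H$ is maximal.

Suppose that $xy$ is an edge with both ends unmatched. Each of $x,y$ is
either isolated in $J$ or a leaf of a star with at least two edges. Delete
their edges in $J$, if any. The centers concerned are distinct, as they
lie on opposite sides, so $\psi$ is unchanged. Inserting $xy$ now increases
$\psi$ by one. The changed edges form a path with at most three edges, and
the links remain disjoint. This is a contradiction.

Thus a maximal matching of $H$ is found in $T_r(\Delta)+O(1)$ rounds, and
$T_r(\Delta)=\Omega(F)$.
\end{proof}

\section{Concluding remarks}

For deterministic algorithms with known degree bounds and running time
independent of the network size, stable assignments and stable
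orientations have complexity $\Delta$ up to a polylogarithmic factor.
Larger moves give the better cost guarantees of~\cite{gw} on matchable
instances, but enforcing their exact optimality condition on general
instances takes time exponential in the move size.

Two quantitative questions remain. We have not optimized the exponent nine
and do not determine the correct logarithmic factor for $r=1$. For large
$r$, our bounds on the exponent of $\Delta$ differ by a constant factor.
Improving the upper bound there would require a faster replacement for the
blocking flows of Lemma~\ref{lem:finish}.

\end{document}
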